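# Dynamic Decisions with a Few True Stories

Claude

*Autonomous unpublished manuscript*

**Abstract:** A decision maker chooses between a safe arm and a risky arm with atomless outcomes. His only memory is a set of at most $k$ of his actual past outcomes. He may choose which to keep, but he cannot alter them and has no calendar. Fix $k$, and let $T=1/(1-\delta)$ be the effective horizon. With two states and a likelihood ratio bounded above and away from zero, the least regret is of exact order $(\log T)^{2^k/(2^k-1)}$. With binary payoffs of unknown mean, each accompanied by a payoff-irrelevant uniform detail, the minimax regret is of exact order $T^{(1+3^{-k})/2}$.

## I. Introduction

Much of what one generation tells the next takes the form of stories. A story may be entirely true and still have been chosen from among many that could have been told. This paper asks how well a society can learn if it hands down only a few true stories and nothing else.

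The question comes from Li and Majumdar (2005). Their decision maker plays a two armed bandit and remembers only his latest outcome. They find that he can gain by sometimes leaving his initial blank memory in place, and they ask what other manipulations might achieve. We let him decline to record at any memory state, and give him room for $k$ outcomes. We also assume that no two risky experiences are exactly alike, because payoffs are continuous or come with incidental details. Performance is measured by regret, the discounted payoff lost relative to knowing the risky arm.

We first consider two states and a bounded likelihood ratio. With honest recording of the last outcome, regret is proportional to the effective horizon $T=1/(1-\delta)$. The same is true under selective recording of binary payoffs without details. Selection and details together reduce it to order $(\log T)^2$, with a single story. Two stories give $(\log T)^{4/3}$, and $k$ stories give $(\log T)^{2^k/(2^k-1)}$. No strategy achieves a smaller order. For normal payoffs with a common variance the same rate holds up to a power of $\log\log T$.

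We then let the success probability of a binary arm with details be completely unknown. The minimax regret is of order $T^{2/3}$ with one story, $T^{5/9}$ with two, and $T^{(1+3^{-k})/2}$ with $k$. Each further story thus removes two thirds of the remaining gap in the exponent. The two sequences of rates approach the orders $\log T$ and $\sqrt T$ familiar from perfect recall (Lai and Robbins, 1985; Vogel, 1960).

Bounded memory is usually modeled as a window of recent outcomes (Robbins, 1956; Smith and Pyke, 1965) or as a finite automaton (Hellman and Cover, 1970; Cover and Hellman, 1970; Wilson, 2014). Our memory has a continuum of states. Its limitation is that a new story can be stored only after it happens. The closest work is Immorlica, Lucier, Mobius and Siderius (2024), who show that an algorithm retaining only a subset of its data can encode a statistic in its choice of subset. Our upper bounds use that idea. Their algorithm knows the date, and its data expire. For estimating a mean to squared error $\epsilon$, they show that an age limit of order $\log(1/\epsilon)$ is sufficient and nearly necessary. Their lower bound counts subsets of recent data, so it does not apply when a few items may be kept indefinitely. For that case we obtain matching bounds at every fixed capacity. Jehiel and Steiner (2020) study an agent who either acts on his current signal or discards it, and Haghtalab et al. (2022) study the strategic choice of one anecdote.[^1]

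Section 1 sets out the model, and section 2 builds a counter out of stories. Sections 3 and 4 give the two rates. Section 5 lists open questions. Proofs are in the appendix.

## 1. A Two Armed Bandit Problem with Selective Recording

Time is $t=1,2,\ldots$, the discount factor is $\delta\in(0,1)$, and $T=1/(1-\delta)$. The safe arm pays 0 and always produces the same outcome $c$. The risky arm produces independent outcomes in a Euclidean space $Y$, with an atomless law $F$. An outcome determines a payoff, whose mean $v(F)$ is finite.

The leading example is the *binary model with details*. An outcome is a payoff of $+1$ or $-1$ together with an independent uniform draw from $[0,1]$. We write $F_p$ for its law when $+1$ has probability $p$. The detail has no effect on payoffs and carries no information about $p$.

A memory state is a set $x\subset Y\cup\{c\}$ with at most $k$ elements, where $k\ge1$ is fixed. The initial state is $\emptyset$. A strategy consists of two measurable rules, neither of which depends on the date. The action rule gives the probability of experimenting at $x$. The recording rule sees $x$ and the current outcome $y$, and selects, possibly at random, a subset of $x\cup\{y\}$ with at most $k$ elements. The decision maker commits to a strategy, which may depend on $\delta$. The recording rules of Li and Majumdar are special cases with $k=1$.

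Define the discounted share of safe periods by
$$\pi(F)=(1-\delta)\sum_{t\ge1}\delta^{t-1}\Pr[\text{safe arm in period }t].$$
Regret is
$$R(F)=\begin{cases}v(F)\,T\,\pi(F)&\text{if }v(F)\ge0,\\ |v(F)|\,T\,(1-\pi(F))&\text{if }v(F)<0.\end{cases}$$

In the two state problem, $F$ is $F_h$ with probability $\eta\in(0,1)$ and $F_l$ otherwise, where $v(F_h)>0>v(F_l)$. Let $R_k(T)$ be the infimum over strategies of $\eta R(F_h)+(1-\eta)R(F_l)$. The likelihood ratio is *bounded* if $F_h/\rho\le F_l\le\rho F_h$ for some $\rho<\infty$. In that case, binary outcomes without details leave regret of order $T$, and so does honest recording of the last outcome.[^2]

## 2. Counting by Selection

Suppose that each risky outcome has a *sign*, equal to $+1$ with probability $p$ and $-1$ otherwise. Suppose it also has an independent *tag*, uniform on a finite set of any size we choose. In the binary model the payoff is the sign and the detail supplies the tag.

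Signs and tags also exist in every two state problem. By Lyapunov's (1940) theorem, the range of a finite atomless vector measure is convex. The range of $(F_h,F_l)$ contains $(0,0)$, $(1,1)$ and a point whose first coordinate is the larger. It therefore contains $(q,1-q)$ for some $q>\frac12$. Give the sign $+1$ to a set with these measures. The same theorem splits this set and its complement into any number of parts that are equally likely in each state.

Fix positive integers $m_1,\ldots,m_k$, and put
$$d_0=1,\qquad d_j=m_1\cdots m_j,\qquad V=d_k.$$
Group the tags into labels $(j,w)$, where $1\le j\le k$ and $w$ is a residue modulo $3m_j$, so that $(j,w)$ has probability $1/(3km_j)$. The memory holds at most one outcome for each $j$. Its residue $w_j$ is called digit $j$. A missing digit reads 0, and $w_{k+1}=0$.

Say that a *carry* of sign $\sigma=\pm1$ is due at $j$ if
$$w_j\equiv m_j(w_{j+1}+\sigma)\pmod{3m_j}.$$
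This makes sense because $w_{j+1}$ is determined modulo 3. During a *count*, the decision maker experiments and records as follows.

1. If no carry is due, he waits for an outcome labeled $(1,w_1+\sigma)$, where $\sigma$ is that outcome's own sign. It replaces digit 1.
2. If a carry of sign $\sigma$ is due at $j<k$, he waits for an outcome labeled $(j+1,w_{j+1}+\sigma)$. It replaces digit $j+1$.
3. If a carry of sign $\sigma$ is due at $k$, the count has ended with sign $\sigma$.

All other outcomes go unrecorded. At most one carry is ever due.

PROPOSITION 2.1. *Let $\Delta=|2p-1|>0$. The count ends with the sign opposite to that of $2p-1$ with probability at most $1/(1+e^{2\Delta V})$. Its expected duration is at most*
$$3kV\sum_{j=1}^k\frac{m_j}{d_{j-1}}\left(1+\frac1{\Delta d_{j-1}}\right).$$

The digits track a random walk until it reaches $\pm V$. A digit with many values is slow to change, because the story needed to change it is rare. This is affordable for the higher digits, which seldom change. As in signed-digit arithmetic (Avizienis, 1961), the representation is redundant, so small fluctuations of the walk do not set off repeated carries.

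## 3. Known Signal Quality

PROPOSITION 3.1. *Fix $k$ and a two state problem with atomless $F_h$ and $F_l$. Let $a=2^k/(2^k-1)$. As $T\to\infty$:*

*(i) $R_k(T)=O((\log T)^a)$;*

*(ii) if the likelihood ratio is bounded, then $R_k(T)=\Theta((\log T)^a)$;*

*(iii) if $F_l\ll F_h$ and $dF_l/dF_h$ has a finite moment of some order greater than one under $F_h$, then $R_k(T)=\Omega((\log T/\log\log T)^a)$;*

*(iv) if some set $G$ has $F_l(G)=0<F_h(G)$, then $R_k(T)=O((\log T/\log\log T)^a)$.*

The exponent can be understood as follows. An error probability of $1/T$ requires a range $V$ of order $\log T$. Suppose the decision maker can spend about $M$ periods per step of the walk. Since the walk has a drift, digit $j$ changes about once in $d_{j-1}$ steps, and can be given $Md_{j-1}$ values. Thus $d_j=Md_{j-1}^2$ and $V=M^{2^k-1}$. The count lasts about $MV=V^a$ periods.

The harder claim is that nothing does better. A general strategy need not assign separate roles to its stories, and it may compare them to any precision, randomize, and experiment periodically. The proof assigns to each memory state the log probability that it leads to a mistake in state $h$. In state $l$ this quantity must rise by order $\log T$. We bound the speed of its rise by attributing each change of memory to the oldest story that survives it, and using induction on the remaining capacity.

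Part (iii) covers normal payoffs with a common variance. Parts (iii) and (iv) together give the exact order when the moment condition holds and good news can be conclusive. They also show that the assumption in (ii) cannot simply be dropped.

## 4. Unknown Signal Quality

We now turn to the binary model with details. The first result limits how sharply behavior can respond to the quality of the risky arm.

PROPOSITION 4.1. *There is a constant $C$, depending only on $k$, such that for every $\delta$, every strategy and every $p\in[\frac14,\frac34]$,*
$$\left|\frac{d}{dp}\pi(F_p)\right|\le C\,T^{(1-3^{-k})/2}.$$

This limit determines the worst case regret.

PROPOSITION 4.2. *In the binary model with details, for fixed $k$ and $T\to\infty$,*
$$\inf_{\text{strategies}}\ \sup_{p\in[0,1]}R(F_p)=\Theta\left(T^{(1+3^{-k})/2}\right).$$
*The lower bound holds even for a known, equally weighted prior on two values $q$ and $1-q$, with $q$ depending on $T$.*

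Powers of 3 replace powers of 2 because the hardest arms give the walk almost no drift. Digit $j$ then changes only about once in $d_{j-1}^2$ steps, and can be given $Md_{j-1}^2$ values. Hence $d_j=Md_{j-1}^3$. The count lasts about $MV^2=M^{3^k}$ periods, which should be of order $T$. Arms with $|2p-1|$ below $1/V$ cannot be classified, at a cost of order $T/V$.

This counter alone would take too long to abandon a very poor arm. The strategy in the proof therefore begins with a series of short screening counts.

## 5. Open Questions

We have determined orders of growth for fixed $k$, and not leading constants. The constant multiplying $(\log T)^2$ for one story would measure how informative a signal is when it must also serve as storage. For normal payoffs, a power of $\log\log T$ separates our bounds. Finally, our strategies rely on commitment. Li and Majumdar ask how manipulation bears on time inconsistency, and here one may ask which rates survive when each generation can revise both the experiment and the story.

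## Appendix

Throughout, $C$ denotes a constant that may change from line to line. It never depends on $T$ or on the strategy.

### A.1. Proof of Proposition 2.1

PROOF. Let $W_j$ be the sum of the increments made so far to digit $j$, with $W_{k+1}=0$. Put $e_j=W_j-m_jW_{j+1}$. We claim that $|e_j|\le m_j$ for all $j$, with equality for at most one $j$. This holds initially. While it holds, a carry of sign $\sigma$ is due at $j$ exactly when $e_j=\sigma m_j$. Rule 1 changes only $e_1$, by one unit. Rule 2 resets $e_j$ to 0 and changes $e_{j+1}$ by one unit. Both preserve the claim.

Rule 1 accepts either sign with the same probability. The successive values of $W_1$ therefore form a simple random walk with upward probability $p$. By induction on $j$, once pending carries are completed, $d_{j-1}W_j$ is the multiple of $d_{j-1}$ most recently visited by $W_1$. The count ends after $W_1$ first reaches $\pm V$.

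Let $\theta=\operatorname{artanh}\Delta\ge\Delta$. By the gambler's ruin formula, the error probability is $1/(1+e^{2\theta V})$. By the same formula, the successive values of $W_j$ form a simple random walk with absolute drift $\tanh(\theta d_{j-1})$, stopped at $\pm V/d_{j-1}$. Wald's identity and $\coth z\le1+1/z$ bound its expected number of steps by
$$\frac V{d_{j-1}}\left(1+\frac1{\Delta d_{j-1}}\right).$$
Each such step requires a wait with mean $3km_j$. Summing over $j$ gives the result. *Q.E.D.*

### A.2. Three lemmas

Fix a strategy. Interpret discounting as termination with probability $1-\delta$ after each period. Let $N$ be the number of experiments, with outcomes $y_0,\ldots,y_{N-1}$. Let $B$ be the event that the last period is safe. Then
$$\Pr[B]=\pi(F),\qquad EN=T(1-\pi(F))\le T.\tag{1}$$

For $n<N$, let $X_n$ be the memory just before $y_n$ is drawn. Let $X_N$ be one of two absorbing states, according to whether $B$ occurs. Then $(X_n)$ is a time homogeneous Markov chain. Neither the law of $X_0$ nor the law of $X_{n+1}$ given $(X_n,y_n)$ depends on $F$. The state $X_0$ contains no risky outcome, and $X_{n+1}\subset X_n\cup\{y_n,c\}$ unless $X_{n+1}$ is absorbing. Write $E_t$ for expectation given the history $(X_0,y_0,\ldots,X_t)$.

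Step $n<N$ is a *move* if $X_{n+1}\ne X_n$. Let $\varphi$ be a measurable function from memory states to $[-\infty,\infty)$, and let $r_n$ be a real function of the history up to $X_n$. A *hit* is a move to a nonabsorbing state with $|\varphi(X_{n+1})-r_n|\le1$. Let $\xi_n$ be the indicator of an event that implies a hit at step $n$, and let $g_n\ge0$ be a *charge*. Both are functions of the history up to $X_{n+1}$. Write $I(r,D)=[r-D,r+D]$.

At a hit, the set $S_n=X_{n+1}\setminus\{y_n,c\}$ of surviving stories has at most $k-1$ elements, since otherwise $X_n=S_n=X_{n+1}$. For $S\subset Y$ with $|S|\le k-1$ and Borel $A\subset\mathbb R$, define
$$\nu^S(A)=\int\#\{\text{memory states }x:\ S\subset x\subset S\cup\{y,c\},\ \varphi(x)\in A\}\,F(dy).$$
Put $\mu^S=\nu^S$ if $|S|=k-1$, and otherwise
$$\mu^S=\nu^S+\int\mu^{S\cup\{y\}}F(dy).$$
Each $\mu^S$ has mass at most $4k$. For $n\ge t$ let
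$$\xi_n(S,t,A)=\xi_n\,\mathbf 1\{\varphi(X_{n+1})\in A,\ \ S\subset S_n\subset S\cup\{y_t,\ldots,y_{n-1}\}\}.$$

Call $(K,D,b)$, with $K,D\ge1$ and $b\ge0$, a *bound of rank $j$* if two conditions hold. First, $g_n\ge4kK$ whenever $|r_{n+1}-r_n|>D$. Second,
$$E_t\sum_{t\le n<\tau}\xi_n(S,t,A)\le b\,E_t\sum_{t\le n<\tau}g_n+K\mu^S(A\cap I(r_t,D))\tag{2}$$
after every history, for all $S$ with $|S|=k-j$, all $A$, and all bounded stopping times $\tau\le N$. Given a bound of rank $k$, take $S=\emptyset$, $t=0$, $A=\mathbb R$ and $\tau\uparrow N$ to obtain
$$E\sum_{n<N}\xi_n\le b\,E\sum_{n<N}g_n+4kK.\tag{3}$$

LEMMA A.1. *Let $|S|=k-j$. If $j=1$, let $(K,D,b)=(1,1,0)$. If $j\ge2$, let $(K,D,b)$ be a bound of rank $j-1$. Then, with sums over $t\le n<\tau$,*
$$E_t\sum\xi_n(S,t,A)\le(kb+1)E_t\sum g_n+K\,E_t\sum\mu^S(A\cap I(r_n,2D)).$$

PROOF. Given the history up to $X_n$, a hit with $S_n=S$ and $\varphi(X_{n+1})\in A$ has probability at most $\nu^S(A\cap I(r_n,1))$. If $j=1$, no other hits are counted.

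Let $j\ge2$. New outcomes are almost surely distinct from earlier ones and from the elements of $S$. If $\xi_n(S,t,A)=1$ and $S_n\ne S$, let $y_s$ be the oldest element of $S_n\setminus S$. Then $t\le s<n$ and $\xi_n(S\cup\{y_s\},s+1,A)=1$. Moreover $n<\tau_s$, where $\tau_s$ is the minimum of $\tau$ and the first $m>s$ with $y_s\notin X_m$.

Apply (2) at time $s+1$. The conditional expected number of hits attributed to $s$ is at most
$$b\,E_{s+1}\sum_{s<n<\tau_s}g_n+K\mu^{S\cup\{y_s\}}(A\cap I(r_{s+1},D)).$$
If $|r_{s+1}-r_s|>D$, the second term is at most $4kK\le g_s$. Otherwise it is at most $K\mu^{S\cup\{y_s\}}(A\cap I(r_s,2D))$.

Now sum over $t\le s<\tau$. Each $n$ satisfies $s<n<\tau_s$ for at most $k$ values of $s$, because these $y_s$ all belong to $X_n$. Both $r_s$ and the event $\{s<\tau\}$ are determined before $y_s$ is drawn. Integrating over $y_s$ and adding the terms with $\nu^S$ gives the inequality. *Q.E.D.*

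LEMMA A.2. *Suppose $r_{n+1}-r_n\ge1/M$ for all $n<N$, where $M\ge1$. For each $\epsilon\in(0,1]$, the expected number of hits is at most*
$$\epsilon E(r_N-r_0)+CM^{2^k-1},$$
*where $C$ depends only on $k$ and $\epsilon$.*

PROOF. Let $\xi_n$ indicate a hit, and let $g_n=\epsilon'(r_{n+1}-r_n)$ with $\epsilon'>0$ chosen below. Take $(K,D,b)$ as in Lemma A.1, and put
$$K'=5DMK,\qquad D'=2D+4kK'/\epsilon'.$$
A given point lies in $I(r_n,2D)$ for at most $4DM+1\le5DM$ values of $n$. Hence on every path
$$K\sum_{t\le n<\tau}\mu^S(A\cap I(r_n,2D))\le K'\mu^S(A\cap[r_t-2D,\,r_\tau+2D]).$$
If $r_\tau-r_t\ge4kK'/\epsilon'$, the right side is at most $\sum g_n$. Otherwise it is at most $K'\mu^S(A\cap I(r_t,D'))$. Since $\epsilon'D'\ge4kK'$, the triple $(K',D',kb+2)$ is a bound of rank $j$.

We have $D'\le CK'$. The successive bounds therefore satisfy $K_1=5M$ and $K_{j+1}\le CMK_j^2$, so $K_k\le CM^{2^k-1}$. The coefficient $b_k$ depends only on $k$. Take $\epsilon'=\epsilon/b_k$ and use (3). *Q.E.D.*

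LEMMA A.3. *Suppose $\varphi$ is bounded and also defined at the absorbing states, and that $r_n=\varphi(X_n)$ is a martingale from every state. Let $\xi_n$ indicate a hit with $|r_{n+1}-r_n|>\frac12$. For all $\alpha>0$ and $\epsilon\in(0,1]$,*
$$E\sum_{n<N}\xi_n\le C\left(\alpha EN+\epsilon E(r_N-r_0)^2+\epsilon^{1-2\cdot3^{k-1}}\alpha^{1-3^k}\right),$$
*where $C$ depends only on $k$.*

PROOF. The claim is immediate if $\alpha\ge1$, so assume $\alpha<1$. Let $g_n=\alpha+\epsilon(r_{n+1}-r_n)^2$. Take $(K,D,b)$ as in Lemma A.1, and fix the history up to $X_t$, as well as $S$, $A$ and $\tau$.

Partition $\mathbb R$ into half-open cells of length $2D$. Call a cell *heavy* if its intersection with $A$ has $\mu^S$-measure above $\alpha/(3K)$. There are at most $12kK/\alpha$ heavy cells.

Let $A'$ be the part of $A$ outside the heavy cells. Any interval $I(r,2D)$ meets at most three cells, so $K\mu^S(A'\cap I(r,2D))\le\alpha$. Lemma A.1 gives
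$$E_t\sum\xi_n(S,t,A')\le(kb+2)E_t\sum g_n.\tag{4}$$

Let $U$ be the set of points within distance 1 of a heavy cell. Each heavy cell contributes at most $4D$ to its Lebesgue measure $|U|$. Thus
$$\ell:=\frac{384\,kKD}{\alpha\epsilon}\ge\frac{8|U|}\epsilon.$$
Define a convex function $H$ by $H(r_t)=H'(r_t)=0$ and $H''=8\cdot\mathbf 1_U$. The remainder
$$H(r_{n+1})-H(r_n)-H'(r_n)(r_{n+1}-r_n)$$
is always nonnegative. At a counted hit that ends in a heavy cell, the whole step lies in $U$, so the remainder is $4(r_{n+1}-r_n)^2>1$. By the martingale property, the expected number of these hits is at most $E_tH(r_\tau)$.

Treating $|z|\ge\ell$ and $|z|<\ell$ separately, we have
$$H(r_t+z)\le8|z|\,|U\cap I(r_t,|z|)|\le\epsilon z^2+8\ell\,|U\cap I(r_t,\ell)|.$$
Orthogonality of martingale increments gives $\epsilon E_t(r_\tau-r_t)^2\le E_t\sum g_n$. Every heavy cell that contributes to $U\cap I(r_t,\ell)$ lies in $I(r_t,2\ell)$. Therefore
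$$8\ell\,|U\cap I(r_t,\ell)|\le8\ell\cdot4D\cdot\frac{3K}\alpha\,\mu^S(A\cap I(r_t,2\ell))=\frac{\epsilon\ell^2}{4k}\,\mu^S(A\cap I(r_t,2\ell)).$$
Together with (4), this proves (2) for the triple $(\epsilon\ell^2/(4k),\,2\ell,\,kb+3)$. Its first two entries are at least 1, and a step longer than $2\ell$ has charge at least $\epsilon\ell^2$. So the triple is a bound of rank $j$.

The successive values of $\ell$ are $\ell_1=384k/(\alpha\epsilon)$ and $\ell_{j+1}=192\ell_j^3/\alpha$. Hence
$$\ell_k=C\epsilon^{-3^{k-1}}\alpha^{-(3^k-1)/2}.$$
The lemma follows from (3), whose last term is $\epsilon\ell_k^2$. *Q.E.D.*

### A.3. Proof of Proposition 3.1

PROOF. *Part (i).* Run the count with $m_j=Md_{j-1}$, so that $V=M^{2^k-1}$. Here $\Delta=2q-1$ in both states. Let $M$ be the least positive integer with $\Delta V\ge\log T$. When the count ends, freeze the memory. Experiment forever after a positive sign, and stop forever after a negative one. By Proposition 2.1, the error probability is at most $1/T$ and the expected duration is at most $6k^2MV/\Delta$. Regret is $O(MV)=O((\log T)^a)$.

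*Part (ii).* It suffices to consider strategies with expected regret at most $\eta v(F_h)\sqrt T$. Put $L=\frac12\log T$. For large $T$, (1) gives $\Pr_h[B]\le e^{-L}$ and $\Pr_l[B]\ge\frac12$. Unmarked expectations below are in state $l$. Since $R(F_l)=|v(F_l)|EN$, we need a lower bound on $EN$.

Let $u(x)$ be the probability of $B$ in state $h$ when the chain starts at $x$, and let $Z_n=u(X_n)$. Put $M=(1+EN)^{2^{-k}}$ and
$$r_0=\max\{-L,\log Z_0\},\qquad r_{n+1}=\max\{r_n+1/M,\ \log Z_{n+1}\}.$$
The law of $X_0$ is the same in both states, so $E(r_0+L)\le e^LEZ_0\le1$. Also $-L\le r_N\le N/M$, and $r_N\ge0$ on $B$. Hence
$$L/2-1\le E(r_N-r_0)<\infty.\tag{5}$$

Let $\omega_n=(Z_{n+1}e^{-r_n})^{1/2}$ at a move, and $\omega_n=0$ otherwise. Since $Z_ne^{-r_n}\le1$ and $\log z\le\sqrt z$,
$$r_{n+1}-r_n\le1/M+\omega_n.\tag{6}$$
In state $h$, $Z_n$ is a martingale that changes only at moves. In that state, therefore, the conditional expectation of $Z_{n+1}\mathbf 1\{\text{move}\}$ is $Z_n$ times the probability of a move. Two uses of the likelihood ratio bound give, in state $l$,
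$$E_n\omega_n^2\le\rho^2Z_ne^{-r_n}E_n\mathbf 1\{\text{move}\}.$$
In particular $\bar\omega:=E\sum_{n<N}\omega_n\le\rho EN$ is finite, and
$$E_n[\omega_n\mathbf 1\{\omega_n>2\rho^2\}]\le\tfrac12E_n[(Z_ne^{-r_n})^{1/2}\mathbf 1\{\text{move}\}].$$
At the first move, $(Z_ne^{-r_n})^{1/2}\le1$. At any later move it is at most the value of $\omega$ at the preceding move, because $r$ is increasing. Summing over $n$, the terms with $\omega_n>2\rho^2$ contribute at most $(1+\bar\omega)/2$ to $\bar\omega$. Thus
$$\bar\omega\le1+2E\sum_{n<N}\omega_n\mathbf 1\{\omega_n\le2\rho^2\}.$$

The absorbing move contributes at most $2\rho^2$ to the last sum. Every other positive term has $i\le\log Z_{n+1}-r_n<i+1$ for some integer $i\le2\log(2\rho^2)$. Such a term is at most $e^{(i+1)/2}$ and occurs at a hit for $\varphi=\log u-i$. These weights are summable in $i$, so Lemma A.2 yields
$$\bar\omega\le C_\rho\left(1+\epsilon E(r_N-r_0)+CM^{2^k-1}\right),$$
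where $C_\rho\ge1$ depends only on $\rho$. Take $\epsilon=1/(2C_\rho)$. By (6),
$$E(r_N-r_0)\le2EN/M+CM^{2^k-1}\le C(1+EN)^{1/a}.$$
With (5), this gives $EN=\Omega(L^a)$.

*Part (iii).* Keep $L$, $Z_n$, $M$ and $r_0$. In state $h$, Markov's inequality bounds the conditional probability of $Z_{n+1}>e^zZ_n$ by $e^{-z}$. By Hölder's inequality, its conditional probability in state $l$ is at most $Ce^{-\kappa z}$, for some fixed $\kappa\in(0,1)$.

Put $\Gamma=\kappa^{-1}\log(3+EN)$, and now define
$$r_{n+1}=\max\{r_n+\Gamma/M,\ \log Z_{n+1}\},\qquad\zeta_n=\log Z_{n+1}-r_n.$$
Inequality (5) still holds. Since $r_n\ge\log Z_n$, the tail bound gives
$$E\sum_{n<N}\zeta_n\mathbf 1\{\zeta_n>\Gamma\}\le C\,\Gamma e^{-\kappa\Gamma}EN\le C\Gamma.$$
Apart from the absorbing move, each step with $0<\zeta_n\le\Gamma$ is a hit for the function $(\log u)/\Gamma$ and the process $r_n/\Gamma$. Lemma A.2 with $\epsilon=\frac12$ gives
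$$\frac{E(r_N-r_0)}\Gamma\le\frac{EN}M+C+\frac{E(r_N-r_0)}{2\Gamma}+CM^{2^k-1}.$$
Hence $L\le C(1+EN)^{1/a}\log(3+EN)$. Either $EN\ge L^2$, or the logarithm is $O(\log L)$. In both cases $EN=\Omega((L/\log L)^a)$.

*Part (iv).* Assign tags to $Y\setminus G$ by Lyapunov's theorem, and give every outcome there the sign $-1$. Use the count of part (i), with one change: upon seeing an outcome in $G$, keep it alone and experiment forever. In state $l$ the decision maker stops after at most $6k^2MV$ periods on average.

To stop in state $h$, he must complete $V$ changes of digit 1 before seeing an outcome in $G$. Each has conditional probability at most $1/(3kMF_h(G))$, which is below $M^{-1/2}$ for large $M$. Choose the least $M$ with $V\ge C\log T/\log\log T$. For a large enough $C$, we have $M^{-V/2}\le1/T$. Regret is then $O(MV)=O((\log T/\log\log T)^a)$. *Q.E.D.*

### A.4. Proof of Proposition 4.1

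PROOF. Work under $F_p$. Let $u(x)$ be the probability of $B$ from $x$, so that $Z_n=u(X_n)$ is a martingale in $[0,1]$. Let $\psi(y)$ be $1/p$ for a payoff of $+1$ and $-1/(1-p)$ for a payoff of $-1$. It has mean zero and $|\psi|\le4$. For $p'$ near $p$,
$$\pi(F_{p'})=E\Big[\mathbf 1_B\prod_{n<N}\big(1+(p'-p)\psi(y_n)\big)\Big].$$
Since $\Pr[N>n]\le\delta^n$, we may differentiate under the expectation:
$$\frac d{dp}\pi(F_p)=E\sum_{n<N}\psi(y_n)Z_{n+1}=E\sum_{n<N}\psi(y_n)(Z_{n+1}-Z_n).$$
Put $M=T^{3^{-k}}$ and $V=M^{(3^k-1)/2}$, so that $T=MV^2$. It suffices to show that $E\sum|Z_{n+1}-Z_n|\le CV$.

We have $E\sum(Z_{n+1}-Z_n)^2\le1$, so increments larger than $1/V$ contribute at most $V$. The absorbing move contributes at most 1.

For $\lambda=1,\frac12,\frac14,\ldots$, consider the remaining increments of size in $(\lambda/(2V),\lambda/V]$. Apply Lemma A.3 with
$$\varphi=Vu/\lambda,\qquad\epsilon=\lambda^{6/5},\qquad\alpha=\lambda^{-4/5}/M.$$
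Since $EN\le MV^2$, its three terms are at most $\lambda^{-4/5}V^2$, $\lambda^{-4/5}V^2$ and $\lambda^{2/5}V^2$. Multiplying by $\lambda/V$, these increments contribute at most $C\lambda^{1/5}V$. The sum over $\lambda$ is at most $CV$. *Q.E.D.*

### A.5. Proof of Proposition 4.2

PROOF. *Lower bound.* Let $2q-1=\Delta=c_0T^{-(1-3^{-k})/2}$. If $c_0>0$ is small enough, Proposition 4.1 gives $\pi(F_{1-q})-\pi(F_q)\le\frac12$ for every strategy. Then
$$R(F_q)+R(F_{1-q})=\Delta T\big(\pi(F_q)+1-\pi(F_{1-q})\big)\ge\tfrac12c_0T^{(1+3^{-k})/2}.$$

*Upper bound.* Let $M=\lceil T^{3^{-k}}\rceil$ and $J=\lceil\log_2T\rceil$. The *main count* has $m_j=Md_{j-1}^2$. Writing $d=d_{k-1}$, its range is $V=Md^3=M^{(3^k-1)/2}$. Both $MV$ and $T/V$ are of order $T^{(1+3^{-k})/2}$. A *screening count* has the same $m_1,\ldots,m_{k-1}$ but has $m_k=J$, so its range is $Jd$.

Run up to $J$ screening counts in succession. If all end with a negative sign, stop forever. As soon as one ends with a positive sign, run the main count and follow its sign forever.

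To implement this, let each label also name a count. The main count receives probability $\frac12$, and each screening count receives $1/(2J)$. The empty memory means the start of the first screening count. To start another count, wait for an outcome bearing its name and the label $(1,0)$, and keep that outcome alone. The memory then always identifies the current count. The durations in Proposition 2.1 are multiplied by 2 for the main count and by $2J$ for a screening count.

Let $\Delta=|2p-1|$. Regret is zero if $p=\frac12$. If $p>\frac12$, each screening count ends with a negative sign with conditional probability at most $\frac12$. Hence
$$R(F_p)\le\Delta T(2^{-J}+e^{-2\Delta V})\le1+T/V.$$

Let $p<\frac12$. By Proposition 2.1, the screening counts cost $O(J^4Md^2)$ in total, uniformly in $p$. The waits between counts cost $O(J^3M)$. Both are $O(MV)$, because $J^4=O(M)$.

The main count is reached with probability at most $\min\{1,Je^{-2\Delta Jd}\}$. If it is reached, the periods spent in it cost at most $6k^2MV(1+\Delta d)$ in expectation. Since $\Delta Jd\,e^{-2\Delta Jd}\le1$, their unconditional cost is at most $12k^2MV$. Finally, a wrong sign in the main count costs at most $\Delta Te^{-2\Delta V}\le T/V$. Total regret is $O(MV+T/V)$, uniformly in $p$. *Q.E.D.*

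## References

Avizienis, A., 1961, "Signed-digit number representations for fast parallel arithmetic," *IRE Transactions on Electronic Computers* EC-10, pp 389–400.

Cover, T. and M. Hellman, 1970, "The two-armed-bandit problem with time-invariant finite memory," *IEEE Transactions on Information Theory* 16, pp 185–195.

Haghtalab, N., N. Immorlica, B. Lucier, M. Mobius and D. Mohan, 2022, "Communicating with anecdotes," arXiv:2205.13461.

Hellman, M. and T. Cover, 1970, "Learning with finite memory," *Annals of Mathematical Statistics* 41, pp 765–782.

Immorlica, N., B. Lucier, M. Mobius and J. Siderius, 2024, "Online algorithms with limited data retention," arXiv:2404.10997.

Lai, T.L. and H. Robbins, 1985, "Asymptotically efficient adaptive allocation rules," *Advances in Applied Mathematics* 6, pp 4–22.

Li, H. and S. Majumdar, 2005, "Dynamic decisions with short-term memories," University of Toronto and Queen's University working paper.

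Lyapunov, A., 1940, "Sur les fonctions-vecteurs complètement additives," *Izvestiya Akademii Nauk SSSR, Seriya Matematicheskaya* 4, pp 465–478.

Mertens, J.-F. and S. Zamir, 1977, "The maximal variation of a bounded martingale," *Israel Journal of Mathematics* 27, pp 252–276.

Robbins, H., 1956, "A sequential decision problem with a finite memory," *Proceedings of the National Academy of Sciences* 42, pp 920–923.

Samuels, S. and J.M. Steele, 1981, "Optimal sequential selection of a monotone sequence from a random sample," *Annals of Probability* 9, pp 937–947.

Smith, C.V. and R. Pyke, 1965, "The Robbins-Isbell two-armed-bandit problem with finite memory," *Annals of Mathematical Statistics* 36, pp 1375–1386.

Jehiel, P. and J. Steiner, 2020, "Selective sampling with information-storage constraints," *Economic Journal* 130, pp 1753–1781.

Vogel, W., 1960, "An asymptotic minimax theorem for the two armed bandit problem," *Annals of Mathematical Statistics* 31, pp 444–451.

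Wilson, A., 2014, "Bounded memory and biases in information processing," *Econometrica* 82, pp 2257–2294.

[^1]: Our lower bounds have two classical relatives. For $k=1$, Lemma A.2 rests on the tradeoff behind the $\sqrt{2n}$ law for selecting an increasing subsequence online (Samuels and Steele, 1981). The proof of Proposition 4.1 bounds the expected variation of a bounded martingale, whose maximum over $n$ steps without a memory constraint is of order $\sqrt n$ (Mertens and Zamir, 1977).

[^2]: This is the obstruction found by Hellman and Cover (1970). In both cases $\pi$ is determined by a Markov chain with at most eight states: the memory states in the first case, and the two actions in the second. Its transition probabilities under $h$ and $l$ differ by a factor of at most $\rho$. Discounted shares are stationary probabilities of the chain restarted with probability $1-\delta$. The Markov chain tree formula expresses these as ratios of sums of products of at most seven transition probabilities. Hence $\pi(F_l)\le\rho^{14}\pi(F_h)$.
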